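# The number of penalty parameters needed to reach the sparse oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for a training/validation split bound the cost of tuning $J$ penalty parameters, but they do not say what the parameters buy. We determine, up to a constant factor, how many are needed for penalized regression to reach the least squares fit on a small model containing an unknown set of $s$ out of $p$ predictors. With $s$ convex penalties this is impossible, and with $s$ quadratic penalties the worst-case oracle risk can be that of ordinary least squares. With $O(s)$ quadratic penalties, however large $p$ is, every support is reached with fewer than $s$ extra predictors. No extra predictors are needed once $p$ exceeds a constant multiple of $s^3$. For sign-invariant penalties, such as weighted lasso, ridge and group lasso penalties, the number required is exactly an order dimension. It is unbounded in $p$ as soon as $s\ge2$.

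Keywords: generalized ridge regression, oracle risk, subset selection, order dimension, group testing

## 1 Introduction

Consider training data $y_i=g^*(x_i)+\epsilon_i$, $i=1,\dots,n$, with $p$ predictors and independent errors of mean zero and variance $\sigma^2>0$. Let $X$ be the fixed design matrix and write $\|h\|_n^2=n^{-1}\sum_i h_i^2$. We study the estimators

$$\hat\beta_\lambda=\arg\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|_n^2+\sum_{j=1}^J\lambda_jQ_j(\beta),\qquad \lambda\in[0,\infty)^J. \tag{1}$$

A *penalty* is any finite convex function $Q\ge0$ with $Q(0)=0$. This includes every power $P^v$, $v\ge1$, of a semi-norm.

Feng and Simon (2016, 2019) bound the error of the model chosen on a validation set by the error at the oracle $\lambda$ plus a near-parametric term that grows with $J$. They suggest letting $J$ grow to balance the two terms, and they note that this requires knowing how the oracle error falls with $J$. We take up that question for sparse regression. The penalties are fixed before the support is known, and the oracle chooses only $\lambda$. How many parameters does it need in order to turn (1) into least squares on the true predictors?

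The theory of multiple tuning parameters has concentrated on cost. Besides Feng and Simon, see Bellec and Yang (2020) for Tikhonov regularizers, and Balcan et al. (2022) and Nguyen and Nguyen (2026) for tuning across problem instances. On the side of benefit, it is classical that $p$ ridge parameters can select variables (Hoerl and Kennard 1970; Grandvalet 1998; Frommlet and Nuel 2016). The lasso selects variables with one parameter, but its selection depends on $y$ and it shrinks what it keeps. We know of no earlier work on the least number of parameters.

Un-pooling a ridge penalty over disjoint groups does poorly. Groups are kept or dropped whole, so $J\ge p/2$ is needed to put every $s$-element support in a model of size at most $2s$. Overlapping groups taken from two-stage group testing (De Bonis, Gąsieniec and Vaccaro 2005) reduce this to $O(s\log(p/s))$. Naming a support takes about that many bits, so one might expect this order to be optimal.

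We show that the optimal order is $s$, with no dependence on $p$. The penalties that achieve it are quadratic but not diagonal. They use the coefficients of irrelevant predictors, at a vanishing scale, as auxiliary variables. Penalties that depend only on the absolute values of the coefficients cannot do this, and we characterize exactly what they can do.

Section 2 states the results. Section 3 gives a small explicit construction, Section 4 discusses limitations, and Section 5 contains the remaining proofs.

## 2 Main Result

### 2.1 Arbitrary Penalties

Throughout, $1\le s<p/2$. For $S\subseteq[p]=\{1,\dots,p\}$, let $\mathbb R^S$ be the space of vectors supported on $S$. A ridge penalty imposes a constraint only in a limit, so we work with sequences of penalties. The index $k$ controls accuracy, while $n$, $p$ and $s$ stay fixed.

**Definition 1.** *A sequence of penalties $F_k$ selects the subspace $V\subseteq\mathbb R^p$ if*

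*(i) every $\beta\in V$ is the limit of a sequence $\beta_k$ with $F_k(\beta_k)\to0$;*

*(ii) $F_k(\beta_k)\to\infty$ whenever $\beta_k\to\beta\notin V$.*

Both properties pass to subsequences. The next lemma shows that the definition says exactly that the fits converge to least squares on $V$. It is an instance of the theory of epi-convergence (Attouch 1984).

**Lemma 1.** *(a) Suppose quadratic penalties $F_k$ select $V$ and $X$ is injective on $V$. Then for every $y$, the minimizer of $\|y-X\beta\|_n^2+F_k(\beta)$ is unique for large $k$ and converges to the least squares estimate over $V$.*

*(b) Conversely, suppose $X$ has rank $p$ and this convergence holds for every $y$, for some penalties $F_k$. Then $F_k$ selects $V$.*

**Definition 2.** *A family $\mathcal F$ of subsets of $[p]$ is reachable with $J$ penalties if there is one sequence $(Q_{1k},\dots,Q_{Jk})_{k\ge1}$ with the following property. For every $U\in\mathcal F$ there are $\lambda_{jk}\ge0$ such that $\sum_j\lambda_{jk}Q_{jk}$ selects $\mathbb R^U$.*

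*Let $J(p,s,r)$ be the least $J$ for which some reachable family of sets of size at most $r$ contains a superset of every set of size $s$.*

**Theorem 1.** *For all $p$ and $s$,*

$$s+1\ \le\ J(p,s,p-1)\ \le\ J(p,s,2s-1)\ \le\ 3072\,s. \tag{2}$$

*If $p\ge2^{14}s^3$, then also $J(p,s,s)\le3072\,s$. Quadratic penalties achieve both upper bounds.*

*Proof Sketch.* For the lower bound, each penalty has a direction in which it is largest, and one active predictor can block that direction. For the upper bound, we eliminate predictors by rounds of group tests, from coarse blocks to single coordinates. Few predictors survive to the later rounds, so the later tests can have low rank. Low-rank tests are cheap enough that one pair of parameters can control a whole string of them, given some auxiliary variables. Each pair takes those variables from its own block of coefficients, and the support can spoil at most $s$ such blocks. The full proof is in Section 5. □

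We have not optimized the constants. In terms of risk, there is a transition from $p\sigma^2/n$ to $O(s\sigma^2/n)$ as $J$ passes from $s$ to a constant multiple of $s$.

**Theorem 2.** *Let $B>0$.*

*(a) Suppose every $2s$ columns of $X$ are linearly independent; $p$ may exceed $n$. There are $3072\,s$ quadratic penalties such that, for every $g^*$ with $\|g^*\|_n\le B$,*

$$\inf_\lambda E\|X\hat\beta_\lambda-g^*\|_n^2\le\min_{\|\beta\|_0\le s}\|X\beta-g^*\|_n^2+\frac{2s\sigma^2}{n}. \tag{3}$$

*If $p\ge2^{14}s^3$, then $2s$ in (3) can be replaced by $s+\delta$, for any prescribed $\delta>0$.*

*(b) Suppose $X^\top X=nI$. For any $J\le s$ quadratic penalties there is a $\beta^*$ with $\|\beta^*\|_0\le s$ and $\|\beta^*\|=B$ such that, for $g^*=X\beta^*$,*

$$\inf_\lambda E\|X\hat\beta_\lambda-g^*\|_n^2\ge\frac{p\sigma^2}{n}\left(1+\frac{J^6p^3\sigma^2}{nB^2}\right)^{-1}. \tag{4}$$

For strong signals, the right side of (4) approaches the risk of unpenalized least squares.

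#### 2.1.1 Switches

The upper bound rests on a device that lets two parameters control many linear constraints. Fix an integer $L\ge0$. A *switch* consists of

- linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^p$, with repetitions allowed;
- integer intervals $[a_i,b_i]\subseteq[0,L]$, called labels;
- distinct coordinates $w_1,\dots,w_N\in[p]$, called its workspace.

Writing $z_i=k^{L+1}\beta_{w_i}$, its two penalties are

$$Q_k^+(\beta)=\sum_{i=1}^Nk^{-2a_i}z_i^2,\qquad Q_k^-(\beta)=\sum_{i=1}^Nk^{2b_i}\big(\ell_i(\beta)-z_i\big)^2. \tag{5}$$

The switch is *off* if both of its parameters are zero. It is *set to* $(u,v)\in\{0,\dots,L\}^2$ if they are $k^{2u+1}$ and $k^{1-2v}$ respectively. In that case $\ell_i$ is called *active* if $a_i\le u$ and $v\le b_i$. Thus the setting $(u,u)$ activates the forms whose labels contain $u$.

**Lemma 2.** *Take finitely many switches with disjoint workspaces, each with a setting. Let $F_k$ be the sum of their weighted penalties and of $\sum_xd_{xk}\beta_x^2$, where $0\le d_{xk}=O(k^{2L+1})$. Suppose $d_{xk}\to\infty$ for $x$ in a set $Z$, and $d_{xk}\to0$ otherwise. Then $F_k$ selects the space $V$ of vectors that vanish on $Z$ and on the workspaces and are annihilated by all active forms.*

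*Proof.* Form $i$ contributes

$$k^{2(u-a_i)+1}z_i^2+k^{2(b_i-v)+1}\big(\ell_i(\beta)-z_i\big)^2. \tag{6}$$

The first term is at least $k^3\beta_{w_i}^2$. If the form is active, both weights are at least $k$, so (6) is at least $k\,\ell_i(\beta)^2/2$. Together with the assumption on $Z$, this proves (ii).

For (i), take $\beta\in V$. Define $\beta_k$ by changing only the workspace coordinates, so that $z_i=\ell_i(\beta)$ if $a_i>u$ and $z_i=0$ otherwise. Then $\beta_k-\beta=O(k^{-L-1})$. All weights are $O(k^{2L+1})$, so squared errors of this size contribute $O(1/k)$. There are three cases.

- If $a_i>u$, the first weight is at most $1/k$, and $\ell_i(\beta_k)-z_i=O(k^{-L-1})$.
- If the form is active, then $z_i=0$ and $\ell_i(\beta_k)=O(k^{-L-1})$.
- Otherwise $z_i=0$ and the second weight is at most $1/k$.

In each case (6) is $O(1/k)$. The diagonal term also tends to zero. □

Minimizing (6) over $z_i$ is the parallel addition of Anderson and Duffin (1969). Gaining power through a degenerate limit is the idea behind border rank (Bini et al. 1979).

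### 2.2 Sign-Invariant Penalties

Call a penalty *sign-invariant* if it depends only on $|\beta_1|,\dots,|\beta_p|$. Weighted lasso, ridge, elastic net and overlapping group lasso penalties are examples. Let $J^\pm(p,s,r)$ be the analogue of $J(p,s,r)$ for this class.

**Definition 3.** *Given linear orders $\le_1,\dots,\le_J$ on $[p]$, the closure of $S$ is*

$$\bar S=\{x:\text{ for every }j\text{ there is an }i\in S\text{ with }x\le_j i\}.$$

**Theorem 3.** *A family $\mathcal F$ of nonempty sets is reachable with $J\ge1$ sign-invariant penalties if and only if there are $J$ linear orders for which $\bar U=U$ for every $U\in\mathcal F$. In that case diagonal ridge penalties suffice.*

Hence $J^\pm(p,s,s)$ is the order dimension studied by Dushnik (1950). Spencer (1971) showed that it has order $\log\log p$ for fixed $s\ge2$.

As another example, let $\mathcal F$ consist of the vertices and edges of a graph on the predictors. Schnyder (1989) proved that three orders can make all these sets closed exactly when the graph is planar. So three sign-invariant penalties reach these models if and only if the graph is planar.

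**Corollary 1.** *(a) $J^\pm(p,s,s)\ge\min\{s^2/4,\ p-s/2\}$.*

*(b) If $2\le s\le r<p$, then $J^\pm(p,s,r)\ge1+\log_2(\log p/\log r)$.*

*(c) If $s\ge6\log p$, then*

$$\frac{3s}{\pi^2}\log\frac{p}{2s+1}\ \le\ J^\pm(p,s,2s)\ \le\ \Big\lceil11\,s\log\frac{ep}{s}\Big\rceil. \tag{7}$$

Thus neither upper bound of Theorem 1 holds for sign-invariant penalties. The combinatorial arguments for (a) and (b) are classical, and the upper bound in (c) is the usual random group testing design. We include their proofs for completeness.

## 3 An Explicit Example

A short deterministic construction already removes the dependence on $p$. It shows that, for all $p$,

$$J(p,s,s)\le2s^2. \tag{8}$$

Split $[p]$ into intervals $I_1,\dots,I_s$ whose lengths differ by at most one, and put $L=p$. Give each $I_g$ the two penalties

$$\sum_{x\in I_g}k^{-2x}\beta_x^2,\qquad\sum_{x\in I_g}k^{2x}\beta_x^2.$$

With parameters that are zero or odd powers of $k$, these remove any initial segment and any final segment of $I_g$.

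For each ordered pair $g\ne h$, add a switch with workspace inside $I_h$. Its forms are the coordinates $\beta_x$ at the interior points $x$ of $I_g$, with labels $[x,x]$. The setting $(u,v)$ removes those $x$ with $v\le x\le u$. There are $2s+2s(s-1)=2s^2$ penalties in total.

Let $|S|=s$ and $s_g=|S\cap I_g|$. The number of gaps between consecutive points of $S$ in a common interval is $\sum_{g:s_g>0}(s_g-1)$. This equals the number of intervals that miss $S$. Assign each gap its own such interval, and remove the gap with the switch whose workspace lies there. Turn the other switches off. Remove everything else outside $S$ with the diagonal penalties. By Lemma 2, the result selects $\mathbb R^S$.

In particular, eight quadratic penalties reach all two-predictor models for every $p$. By Corollary 1(b), no fixed number of sign-invariant penalties does.

## 4 Discussion

Reaching the sparse oracle takes a constant number of penalty parameters per relevant predictor, regardless of the number of irrelevant ones. This is consistent with the minimax rate $\sigma^2s\log(p/s)/n$ for Gaussian errors and orthonormal design (Raskutti, Wainwright and Yu 2011). The logarithm disappears from the oracle term, so any data-driven choice of $\lambda$ must pay it in the tuning term.

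The main limitation is that the construction uses a very wide range of parameter values. This cannot be avoided. Take $X^\top X=nI$ and $Q_j(\beta)=\beta^\top A_j\beta$, and put $H_\lambda=(I+\sum_j\lambda_jA_j)^{-1}$. Suppose that for every $s$-element support, some $\lambda\in[\lambda_{\min},\lambda_{\max}]^J$ puts $H_\lambda$ at operator distance less than $1/4$ from the projection onto a superset of size at most $2s$.

If $\lambda$ and $\lambda'$ agree coordinatewise within a factor of two, then $H_\lambda\succeq H_{\lambda'}/2$ and vice versa, so $\|H_\lambda-H_{\lambda'}\|\le1/2$. Distinct coordinate projections are at distance one. Each dyadic cell of the box therefore serves at most one superset, and

$$\left(1+\log_2\frac{\lambda_{\max}}{\lambda_{\min}}\right)^J\ge\binom ps\Big/\binom{2s}{s}\ge\Big(\frac p{2s}\Big)^s. \tag{9}$$

In the polynomial boxes used by Feng and Simon, the left side is $(O(\log n))^J$. There the count $O(s\log(p/s))$ from group testing can be improved by at most a factor of order $\log\log n$. Theorem 1 describes what (1) can express when the box is unrestricted, and we do not propose it as a numerical method.

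Two questions remain open. We do not know the best constant in (2). Also, for exact supports with $p<2^{14}s^3$, we have shown only that $s+1\le J(p,s,s)\le\min\{p,2s^2\}$.

## 5 The Proof

### Proof of Lemma 1

(a) There is a $c>0$ such that $\|X\beta\|_n^2+F_k(\beta)\ge c\|\beta\|^2$ for all $\beta$ and all large $k$. Otherwise a subsequence of unit vectors would converge to a unit vector in the kernel of $X$, which lies in $V$ by (ii).

The minimizer is therefore unique. Comparison with $\beta=0$ shows that it and its penalty stay bounded. Every limit point lies in $V$ by (ii). By (i), its residual is no larger than that of any point of $V$. So it is the least squares estimate over $V$.

(b) Put $\Sigma=X^\top X/n$. For $\beta\in V$, let $\beta_k\to\beta$ be the minimizers for $y=X\beta$. Then $2\Sigma(\beta-\beta_k)$ is a subgradient of $F_k$ at $\beta_k$. Since $F_k(0)=0$,

$$F_k(\beta_k)\le2\langle\Sigma(\beta-\beta_k),\beta_k\rangle\to0,$$

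which is (i). For $w\perp V$, the minimizers $\gamma_k$ for $y=X\Sigma^{-1}w$ tend to zero. For any sequence $\beta_k\to\beta$, the subgradient inequality at $\gamma_k$ gives

$$F_k(\beta_k)\ge2\langle w-\Sigma\gamma_k,\beta_k-\gamma_k\rangle\to2\langle w,\beta\rangle.$$

If $\beta\notin V$, the choice of $w$ makes this limit arbitrarily large, which is (ii). □

### Proof of Theorem 1: lower bound

Suppose $J\le s$. Let $M_{jk}$ be the maximum of $Q_{jk}$ on the unit ball, attained at a unit vector $u_{jk}$. We claim that

$$Q_{jk}(\beta)\ge M_{jk}\quad\text{whenever }\langle u_{jk},\beta\rangle>1. \tag{10}$$

Drop the subscripts. For small $t>0$, the point $u'=u-t(\beta-u)$ lies in the unit ball. Convexity gives $(1+t)M\le Q(u')+tQ(\beta)\le M+tQ(\beta)$, proving (10).

Pass to a subsequence on which $u_{jk}\to u_j$ for every $j$. Choose $S$ of size $s$ containing, for each $j$, a coordinate at which $u_j$ is nonzero. Suppose $F_k=\sum_j\lambda_{jk}Q_{jk}$ selects some $V\supseteq\mathbb R^S$.

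For each $j$, choose $\beta\in\mathbb R^S$ with $\langle u_j,\beta\rangle=2$, and take $\beta_k$ as in (i). By (10), $\lambda_{jk}M_{jk}\le F_k(\beta_k)$ for large $k$, so $\lambda_{jk}M_{jk}\to0$. Hence $F_k\to0$ on the unit ball, and (ii) forces $V=\mathbb R^p$. □

### Proof of Theorem 1: upper bounds

If $p\le3072s$, use the penalties $\beta_1^2,\dots,\beta_p^2$. Otherwise put $R=1024s$. We build $R$ *units*, each with one group ridge penalty and one switch, for a total of $3R$ penalties. The units own disjoint sets $W_1,\dots,W_R$ of $\lfloor p/R\rfloor$ coordinates, from which their workspaces will be taken.

Steps 1–3 adapt coarse-to-fine group testing (compare Ngo, Porat and Rudra 2011), with an added bound on the rank of each test. Step 4 uses that bound to fit the tests into the switches.

**Step 1: blocks.** For $t\ge0$, put $m_t=2^{18\cdot2^t}$. Let $h_t$ be the least of $1,2,4,\dots$ that is at least $p/(sm_t)$. Cut $[p]$ into consecutive *level-$t$ blocks* of length $h_t$, the last possibly shorter. These partitions are nested, and level $t$ has at most $sm_t$ blocks. Let $T$ be the first level with $h_T=1$. For $t<T$,

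$$h_t<\frac{2p}{sm_t}\qquad\text{and}\qquad m_t<\frac ps. \tag{11}$$

Put $\nu_0=p$, and $\nu_t=16h_{t-1}$ for $1\le t\le T$.

**Step 2: pools.** A *round-$t$ pool* is a union of level-$t$ blocks. Each unit receives one round-$0$ pool, and $2^{t-1}$ round-$t$ pools for each $1\le t\le T$. We show that they can be chosen with the following property in every round.

> (P) Let $U$ be a union of at most $2s$ level-$(t-1)$ blocks, or $U=[p]$ if $t=0$. Let $\mathcal A,\mathcal B$ be disjoint collections of level-$t$ blocks with $|\mathcal A|\le s=|\mathcal B|$. Let $\mathcal E$ be a set of $s$ units. Then some round-$t$ pool $G$ of a unit outside $\mathcal E$ contains no block of $\mathcal A$, contains a block of $\mathcal B$, and satisfies $|G\cap U|\le\nu_t$.

Put each block in each pool independently with probability $1/(2s)$. A pool meets the first two requirements with probability at least $\frac12(1-e^{-1/2})>3/16$. The third is automatic for $t=0$. For $t\ge1$ we have $E|G\cap U|\le h_{t-1}$, so it fails with probability at most $1/16$.

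Each pool therefore succeeds with probability at least $1/8$. A fixed quadruple $(U,\mathcal A,\mathcal B,\mathcal E)$ violates (P) with probability at most

$$(7/8)^{1023s\,2^{t-1}}\le2^{-98s2^t}.$$

Using $\sum_{i\le a}\binom Mi\le(eM/a)^a$ for $M\ge a$, and $m_{t-1}^2=m_t$, the number of quadruples is at most

$$(e^2m_t/4)^s\,(em_t)^{2s}\,(1024e)^s\le m_t^{4s}=2^{72s2^t}.$$

A union bound shows that suitable pools exist in each round. Fix them.

**Step 3: elimination.** Let $|S|=s$. Choose a set $\mathcal E$ of $s$ units that includes every unit whose owned coordinates meet $S$. Start from $U_{-1}=[p]$. In round $t$, call a round-$t$ pool $G$ *used* if its unit is outside $\mathcal E$, it misses $S$, and $|G\cap U_{t-1}|\le\nu_t$. Let $U_t$ be $U_{t-1}$ with the used pools removed.

Each $U_t$ contains $S$ and is a union of level-$t$ blocks. We claim by induction that it has at most $2s-1$ blocks. Let $\mathcal A$ be the blocks meeting $S$. If $U_t$ contained a collection $\mathcal B$ of $s$ further blocks, then (P) with $U=U_{t-1}$ would give a used pool containing one of them. This is a contradiction. In particular $|U_T|\le2s-1$.

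A round-$0$ pool $G$ is implemented by the penalty $\sum_{x\in G}\beta_x^2$, with parameter $k$ if the pool is used and zero otherwise. To a round-$t$ pool with $t\ge1$ we attach the $\nu_t$ forms

$$\beta\mapsto\sum_{x\in G}x^a\beta_x,\qquad a=0,\dots,\nu_t-1. \tag{12}$$

Suppose $G$ is used and $\beta\in\mathbb R^{U_{t-1}}$. By Vandermonde's determinant, these forms all vanish if and only if $\beta$ vanishes on $G$. Inductively, the vectors in $\mathbb R^{U_0}$ annihilated by the forms of all used pools are exactly those in $\mathbb R^{U_T}$.

**Step 4: fitting the pools into a switch.** Fix a unit. Number its pools from rounds $1,\dots,T$ in round order as $1,\dots,D$, where $D=2^T-1$. Encode a subset of them by an integer $u\in[0,2^D-1]$, whose $i$th binary digit from the left records whether pool $i$ is used. Take $L=2^D-1$.

The integers with $i$th digit one form $2^{i-1}$ intervals. For each such interval, put a copy of the forms (12) of pool $i$ in the switch, with that interval as label. The setting $(u,u)$ then activates exactly the forms of the encoded pools.

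Pools of round $t$ have numbers less than $2^t$, and $m_{t-1}=2^{9\cdot2^t}$. By (11), the number of forms in the switch is at most

$$\sum_{t=1}^T2^{2^t-1}\,16h_{t-1}\le\frac{16p}{s}\sum_{t\ge1}2^{-8\cdot2^t}<\frac{p}{2^{11}s}=\frac p{2R}. \tag{13}$$

So the workspace fits in the coordinates that the unit owns. None of these penalties depends on $S$.

Given $S$, turn off the switches in $\mathcal E$ and set the others to encode their used pools. Let $W$ be the union of the workspaces of the switches that are set. It misses $S$. By Lemma 2 and Step 3, the total penalty selects $\mathbb R^{U_T\setminus W}$. Since $S\subseteq U_T\setminus W$, this proves (2).

**Step 5: exact supports.** Suppose $p\ge2^{14}s^3$, and put $q=\lceil s\log p/40\rceil$. We give each unit a menu of $q$ subsets of $[p]$ with the following property. Whenever $x\in U\subseteq[p]$, $|U|\le2s$, and $2s$ units are excluded, some other unit has a menu set $G$ with $G\cap U=\{x\}$.

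To find the menus, put each coordinate in each set independently with probability $1/(2s)$. One set succeeds with probability at least $1/(2es)$. A given requirement therefore fails with probability at most $\exp(-1022q/(2e))<p^{-4s}$. There are at most $p^{2s}R^{2s}\le p^{4s}$ requirements, so suitable menus exist.

Enlarge each switch by replacing $u$ with $(q+1)u+c$, where $0\le c\le q$, so that $L=(q+1)2^D-1$. An old label $[a,b]$ becomes $[(q+1)a,(q+1)b+q]$. For each $u$ and each $c\ge1$, add the form $\sum_{x\in G}\beta_x$ for the $c$th menu set $G$, labelled by the single integer $(q+1)u+c$. The switch can now activate any one menu form, or none, in addition to its used pools.

This adds $q2^D$ forms. Write $\rho=p/s$. By (11), $2^D\le\rho^{1/9}$; this is also trivially true if $T=0$. The assumption on $p$ gives $\rho\ge2^{14}$, $s\le\sqrt\rho/128$ and $\log p\le\frac32\log\rho$. Hence

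$$2^{11}q\le2048+0.6\sqrt\rho\,\log\rho\le\rho^{8/9}.$$

The last inequality holds at $\rho=2^{14}$, and the ratio of its left side to its right side decreases from there. Thus $q2^D\le p/(2R)$. With (13), the workspace still fits.

The set $U_T\setminus S$ has fewer than $s$ elements. Assign each element $x$ in turn to a new unit outside $\mathcal E$ having a menu set with $G\cap U_T=\{x\}$, and activate that form. On $\mathbb R^{U_T}$ it equals $\beta_x$. By Lemma 2, the total penalty now selects $\mathbb R^S$. □

### Proof of Theorem 2

(a) For each $S$, let $U\supseteq S$ be the set selected above. By Lemma 1, the hat matrices converge to the projection onto the columns in $U$. The risk of that projection is at most

$$\min_{\beta\in\mathbb R^S}\|X\beta-g^*\|_n^2+|U|\sigma^2/n.$$

The risks converge uniformly over $\|g^*\|_n\le B$ and over the finitely many $S$. Since $|U|\le2s-1$, or $|U|=s$ in the second case, it suffices to fix a large $k$.

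(b) Write $Q_j(\beta)=\beta^\top A_j\beta$, and let $u_j$ be a unit top eigenvector of $A_j$. Choose $S$ of size $s$ containing, for each $j$, a coordinate where $u_j$ has modulus at least $p^{-1/2}$. Let $\tilde u_j$ be the normalized restriction of $u_j$ to $S$.

Following Bang (1951), choose signs that maximize the length of $v=\sum_j\pm\tilde u_j$. Flipping one sign cannot increase the length, so $|\langle v,\tilde u_j\rangle|\ge1$ for all $j$. Also $\|v\|\le J$. Thus $\beta^*=Bv/\|v\|$ satisfies $|\langle u_j,\beta^*\rangle|\ge B/(J\sqrt p)$ for all $j$.

Fix $\lambda$, let $H=(I+\sum_j\lambda_jA_j)^{-1}$, and let $j$ attain $a=\max_j\lambda_j\|A_j\|$. Put $t=Ja/(1+Ja)$. Then

$$H\succeq(1-t)I,\qquad I-H\succeq\frac a{1+a}u_ju_j^\top\succeq\frac tJu_ju_j^\top.$$

The variance is at least $(1-t)^2p\sigma^2/n$. The bias has norm at least $\langle\beta^*,(I-H)\beta^*\rangle/B\ge tB/(J^3p)$. Minimizing the resulting bound on the risk over $t$ gives (4). □

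### Proof of Theorem 3

Suppose the orders exist, and let $\rho_j(x)$ be the rank of $x$ from the bottom in order $j$. Take

$$Q_{jk}(\beta)=\sum_xk^{2\rho_j(x)}\beta_x^2,\qquad\lambda_{jk}=k^{-2\max_{i\in U}\rho_j(i)-1}.$$

The total weight is at most $J/k$ on each coordinate of $U$. It is at least $k$ outside $\bar U=U$. So $\mathbb R^U$ is selected.

Conversely, suppose sign-invariant $F_k=\sum_j\lambda_{jk}Q_{jk}$ select $\mathbb R^U$. Let $e_i$ be the $i$th coordinate vector. Averaging over the signs of the other coordinates gives $F_k(\beta)\ge F_k(\beta_ie_i)$, which is at least $F_k(e_i)$ when $\beta_i\ge1$. Applying (i) to $2e_i$ shows that $F_k(e_i)\to0$ for $i\in U$. By (ii), $F_k(e_x)\to\infty$ for $x\notin U$.

Fix $k$ so large that, for every $U\in\mathcal F$, the former values are below $1$ and the latter exceed $J$. Let order $j$ sort the coordinates by $Q_{jk}(e_i)$, breaking ties arbitrarily. For $x\notin U$, some $j$ has

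$$\lambda_{jk}Q_{jk}(e_x)>1>\lambda_{jk}Q_{jk}(e_i)\quad\text{for all }i\in U.$$

Hence $x\notin\bar U$. □

### Proof of Corollary 1

Closure is monotone and idempotent. So by Theorem 3, $J^\pm(p,s,r)$ is the least number of orders for which $|\bar S|\le r$ whenever $|S|=s$.

(a) This is Dushnik's argument. Suppose $J<\min\{s^2/4,p-s/2\}$, and put $t=\lfloor s/2\rfloor+1$. Choose $t$ coordinates that are not at the top of any order. One of them, $x$, is the highest of the $t$ in at most $J/t<s/2$ orders. The tops of those orders and the other $t-1$ chosen coordinates form a set of size at most $s$ whose closure contains $x$. Enlarging it to size $s$ without adding $x$ gives a set that is not closed.

(b) By the Erdős–Szekeres theorem, $N$ distinct numbers have a monotone subsequence of length at least $\sqrt N$. Applying this $J-1$ times gives at least $p^{2^{1-J}}$ coordinates on which every order agrees with the first or with its reverse. All of them lie in the closure of the two extreme ones. Hence $r\ge p^{2^{1-J}}$.

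(c) Form a random set $Z$ by including each coordinate independently with probability $\theta=s/(2p)$. Let $N_j(x)=|\{i:x\le_j i\}|$. Harris's inequality states that increasing events under a product measure are positively correlated; Aldridge (2019) makes a similar use of it in group testing. It gives

$$\Pr(x\in\bar Z)\ge\prod_j\big(1-e^{-\theta N_j(x)}\big).$$

For each $j$, the values $N_j(x)$ run through $1,\dots,p$. Jensen's inequality and $\int_0^\infty\log(1-e^{-t})\,dt=-\pi^2/6$ give

$$E|\bar Z|\ge p\exp\Big(\frac Jp\sum_{i=1}^p\log(1-e^{-\theta i})\Big)\ge p\exp\Big(-\frac{\pi^2J}{3s}\Big).$$

Chernoff's bound gives $\Pr(|Z|>s)\le e^{-s/6}\le1/p$. If every $s$-set has closure of size at most $2s$, then $E|\bar Z|\le2s+1$. This proves the lower bound.

For the upper bound, draw $J$ groups, including each coordinate independently with probability $1/(2s)$. Given two disjoint $s$-sets, a group misses the first and meets the second with probability at least $3/16$. There are at most $(ep/s)^{2s}$ such pairs. So for $J\ge11s\log(ep/s)$, some choice of groups has such a group for every pair. Give each group a ridge penalty, with parameter $k$ if it misses $S$ and zero otherwise. Fewer than $s$ coordinates outside $S$ remain unpenalized. □
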